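# Mixtures of $g$-Priors for Multivariate Analysis of Variance Models with Diverging Numbers of Parameters and Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (2017) proposed hyper-priors on $g$ under which the Bayes factor for a normal analysis-of-variance model with $n$ observations and $k$ effect parameters is consistent, even when $k$ is proportional to $n$. We determine how far this theorem extends when each observation has $d$ normal responses with unknown covariance matrix, where $k/n$ and $d/n$ stay below a constant less than one. Wang's Pearson type VI hyper-priors remain consistent under the null model and under all alternatives at positive pseudo-distance if and only if $kd\log n=o(n^2)$. Some hyper-prior has this property if and only if $kd=o(n^2)$, and we characterize those that do. For hyper-priors with polynomial behavior at the origin we find the boundary of the inconsistency region with its exact constant. When $kd$ is of order $n^2$, every mixture over a scalar $g$ that is consistent under the null model also selects it at every finite pseudo-distance. We therefore propose a prior with an additional rank-one component. It reduces to Wang's prior when $d=1$, and it restores consistency when the largest effect exceeds the known phase transition of the largest sample canonical correlation.

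**Keywords:** MANOVA models, Bayes factor, consistency, growing number of responses, Zellner's $g$-prior.

## 1 Introduction

Factorial experiments often record many measurements on each unit, such as expression levels, spectra or repeated observations over time. The measurements are correlated in an unknown way, and their number may be comparable to the number of units. Multivariate analysis of variance (MANOVA) is the usual tool for deciding whether a treatment effect is present in such data.

Let $Y$ be an $n\times d$ matrix whose rows are independent and normal with a common unknown covariance matrix $\Sigma>0$. We study the testing problem
$$M_1:\ EY=1_n\alpha'\qquad\text{versus}\qquad M_\gamma:\ EY=1_n\alpha'+UB,\tag{1}$$
where $U$ is a known $n\times k$ matrix with $U'U=I_k$ and $U'1_n=0$, and $B$ is an unknown $k\times d$ matrix. The pseudo-distance between the models is
$$\delta_n=\operatorname{tr}(\Sigma^{-1}B'B)/n.$$
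A Bayes factor for $M_\gamma$ against $M_1$ is consistent under $M_1$ if it tends to zero in probability. It is consistent under a sequence of alternatives if it tends to infinity in probability. We call it *fully consistent* if it is consistent under $M_1$ and under every sequence of alternatives with $\liminf\delta_n>0$.

The case $d=1$ has a large literature. Liang et al. (2008) treated mixtures of $g$-priors with $k$ fixed. Berger et al. (2003), Moreno et al. (2010), Wang and Maruyama (2016) and Moreno et al. (2025) allowed $k$ to grow, and several default Bayes factors were found to have an inconsistency region when $k$ is proportional to $n$. The closest work is Wang (2017). Its main result, Theorem 6, removes this region by placing the hyper-prior on $g/r$ with $r=n/k$.

For multivariate responses, matrix-variate conjugate priors were used by Brown et al. (1998), and consistency of a default Bayes factor in fixed dimensions was discussed by Mulder et al. (2019). On the frequentist side, Bao et al. (2019) located the phase transition of the largest sample canonical correlation. Bodnar et al. (2019) studied trace-type tests, and Johnstone and Onatski (2020) studied likelihood ratios for rank-one effects below the transition. We know of no earlier consistency theory for mixtures of $g$-priors in (1) with growing $d$.

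Throughout the paper, $k\ge1$ and $d\ge1$ may depend on $n$ in any way such that
$$\limsup_{n\to\infty}\ \max(k,d)/n<1.\tag{2}$$
Two scenarios turn out to be different.

**Scenario A:** $kd=o(n^2)$.

**Scenario B:** $\liminf kd/n^2>0$, so that $k$ and $d$ are both of order $n$.

Both scenarios of Wang (2017) lie in the case $d=1$ of Scenario A.

We first characterize the fully consistent hyper-priors. The Zellner–Siow prior is fully consistent exactly when $kd=o(n)$, and Wang's Pearson type VI priors exactly when $kd\log n=o(n^2)$. Replacing the scale $n/k$ by $n/(kd)$ gives full consistency throughout Scenario A, and no hyper-prior goes further. For a class containing the Pearson type VI priors, we also find the boundary of the inconsistency region, for effects of any rank and including local alternatives.

We then show that the failure in Scenario B is severe. A mixture that is consistent under $M_1$ selects $M_1$ under every effect of bounded rank, however large the effect is. This is a defect of the prior, since many such effects can be detected. We propose a prior whose Bayes factor is consistent above the phase transition mentioned earlier.

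Section 2 reduces the model to a canonical form, and Section 3 introduces the priors and their Bayes factors. Section 4 states the consistency results, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2 Model reparameterization

Any multi-way design, balanced or not, can be written as in (1) by taking the singular value decomposition of the centered design matrix; see Section 2 of Wang (2017). Put
$$N=n-1,\qquad s=\min(k,d),\qquad \kappa_1=\frac kN,\qquad\kappa_2=\frac dN,\qquad\zeta=(1-\kappa_1)(1-\kappa_2).$$
By (2), $\zeta$ is bounded away from zero for large $n$.

Identify the orthogonal complement of $1_n$ with $\mathbb R^N$, and let $W$ be the $N\times d$ matrix of centered data. Let $\mathcal U$ and $\mathcal V$ be the column spaces of $U$ and $W$, with orthogonal projections $P$ and $Q$, and put $P^\perp=I-P$. The squared sample canonical correlations $R_1^2\ge\dots\ge R_d^2$ are the eigenvalues of $(W'W)^{-1}W'PW$. They are also the eigenvalues of the quadratic form $x'Px$ on $\mathcal V$. When $d=1$, $R_1^2$ is the coefficient of determination.

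Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma^{-1}B'B$, so that $\lambda_j=0$ for $j>s$. Multiplying $W$ on the right by an invertible matrix does not change $\mathcal V$. In studying the $R_i^2$ we may therefore assume that the columns of $W$ are
$$w_j=\sqrt{\lambda_j}\,u_j+z_j,\qquad j=1,\dots,d.\tag{3}$$
Here $u_1,\dots,u_s$ are orthonormal vectors in $\mathcal U$, and $Z=[z_1,\dots,z_d]$ has independent standard normal entries.

We shall need a version of the pseudo-distance in which the contribution of each direction is bounded:
$$D_n=\sum_j\rho_j,\qquad \rho_j=\frac{\lambda_j}{N+\lambda_j}.$$
It satisfies
$$\frac{\delta_n}{1+\delta_n}\le D_n\le\min\Big\{\frac{n\delta_n}{N},\ \operatorname{rank}B\Big\}.\tag{4}$$

## 3 Mixtures of $g$-priors

Under both models we use $p(\alpha,\Sigma)\propto|\Sigma|^{-(d+1)/2}$. Under the $g$-prior, the rows of $B$ are independent $N_d(0,g\Sigma)$. Write $\vartheta=g/(1+g)$. After $\alpha$, $B$ and $\Sigma$ are integrated out, the marginal likelihood is proportional to $(1+g)^{-kd/2}|W'(I-\vartheta P)W|^{-N/2}$. A proper hyper-prior $\pi_n$ on $g$ thus gives
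$$\mathrm{BF}=\int(1+g)^{-kd/2}\prod_{i=1}^d(1-\vartheta R_i^2)^{-N/2}\,\pi_n(dg).\tag{5}$$
For $d=1$ this is equation (14) of Wang (2017). We call (5) a *scalar mixture*.

### 3.1 The Zellner–Siow prior

The hyper-prior of Zellner and Siow (1980) is the law of $n/\chi_1^2$. It gives exponentially small probability to bounded values of $g$.

### 3.2 Regular hyper-priors

We call $\pi_n$ *regular* if it is the law of $r_n\xi$, where $0<r_n=O(n)$ and $\xi$ has a fixed density $f$ satisfying
$$c\,x^\beta\le f(x)\le C\,x^\beta\qquad(0<x\le1)\tag{6}$$
for some $\beta>-1$ and $c,C>0$. We put $\omega_n=r_n\sqrt{kd}$.

The Pearson type VI priors (20)–(23) of Wang (2017), with fixed shape parameters, are regular with $r_n=n/k$. The hyper-$g/n$ prior of Liang et al. (2008) is regular with $r_n=n$ and $\beta=0$.

### 3.3 The proposed prior

A scalar mixture spreads the effect over all $d$ response directions. It therefore pays for $kd$ coefficients even if only one combination of the responses is affected. We add a component that concentrates the effect in one unknown direction.

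Draw $g$ from a regular hyper-prior with $\omega_n\to\infty$. With probability $\omega_n/(1+\omega_n)$, draw $B$ from the $g$-prior. With the remaining probability, set
$$B=\sqrt{\tilde g}\;z\,v'\,\Sigma^{1/2},\qquad \tilde g=d\cdot g,\tag{7}$$
where $z\sim N_k(0,I_k)$ and $v$ is independent and uniform on the unit sphere of $\mathbb R^d$. Given $g$ and $\Sigma$, the two components have the same covariance. They coincide when $d=1$.

**Theorem 1.** *The Bayes factor under the proposed prior is*
$$\mathrm{BF}^*=\frac{\omega_n\mathrm{BF}+\mathrm{BF}^{\mathrm R}}{1+\omega_n},\qquad
\mathrm{BF}^{\mathrm R}=E_{g,v}\Big[(1+\tilde g)^{-k/2}\Big(1-\frac{\tilde g}{1+\tilde g}\sum_{i=1}^dv_i^2R_i^2\Big)^{-N/2}\Big].\tag{8}$$
*Moreover, $\mathrm{BF}^{\mathrm R}$ is the density of the law of $(R_1^2,\dots,R_d^2)$ under (7) with respect to its law under $M_1$.*

*Proof.* See Appendix A. □

Thus $\mathrm{BF}^{\mathrm R}$ is an average of univariate Bayes factors over linear combinations of the responses.

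## 4 Bayes factor consistency

Section 4.1 treats arbitrary scalar mixtures, Section 4.2 regular hyper-priors, and Section 4.3 the proposed prior. All results also hold along subsequences of $n$.

### 4.1 On consistency of scalar mixtures

Let $\psi(g)=\log(1+g)-g/(1+g)$. Consider the conditions
$$\pi_n\{g\le A/\sqrt{kd}\}\to0\quad\text{for every }A>0,\tag{C1}$$
$$\Phi_n(\eta):=\int\exp\{\eta n\vartheta-kd\,\psi(g)\}\,\pi_n(dg)\to\infty\quad\text{for every }\eta>0.\tag{C2}$$

**Theorem 2.** *Assume (2), and let $\pi_n$ be any sequence of proper hyper-priors.*

*(a) $\mathrm{BF}$ is consistent under $M_1$ if and only if (C1) holds.*

*(b) $\mathrm{BF}$ is fully consistent if and only if (C1) and (C2) hold. This requires $kd=o(n^2)$.*

*(c) If (C1) holds, then $\operatorname{plim}\mathrm{BF}=0$ under every sequence of alternatives with $nD_n=O(\sqrt{kd})$. Under Scenario B, this includes all alternatives with bounded $\delta_n$ and all alternatives with bounded $\operatorname{rank}B$.*

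*Proof.* See Appendix C. □

**Remark 1.** Theorem 6 of Wang (2017) is stated for $g=rt^2$, where $t$ has any density $f_r$ that converges as $r\to\infty$. Some condition near the origin has to be added. If $d=1$, $k/n\to1/2$ and $t$ is uniform on $[1,2]$, then $g\ge1$. The exponent in (C2) is then negative for small $\eta$, so full consistency fails. The priors recommended in that paper satisfy (6) and are not affected.

### 4.2 The inconsistency region of regular hyper-priors

Define
$$g_n=\frac{ND_n}{kd},\qquad K_n=\frac{\zeta kd}{2}\{g_n-\log(1+g_n)\},\qquad b_n=\min\Big\{\beta+1,\frac{kd}2\Big\}.$$
Near the boundary of the region, $K_n$ is the evidence supplied by the data and $b_n\log\omega_n$ is the penalty imposed by the prior.

**Theorem 3.** *Assume (2), and let $\pi_n$ be regular with $\omega_n\to\infty$. For any sequence of alternatives,*
$$\operatorname{plim}\mathrm{BF}=\infty\ \text{ if }\ \liminf\frac{K_n}{b_n\log\omega_n}>1,\qquad
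\operatorname{plim}\mathrm{BF}=0\ \text{ if }\ \limsup\frac{K_n}{b_n\log\omega_n}<1.$$

**Corollary 1.** *Under (2), a regular hyper-prior is fully consistent if and only if $\omega_n\to\infty$ and $kd\log\omega_n=o(n^2)$. Each condition in Table 1 is necessary and sufficient for full consistency.*

*Proof.* See Appendix D for both results. □

| Hyper-prior | Condition |
|---|---|
| Zellner–Siow | $kd=o(n)$ |
| Regular with $r_n=n/k$ (Wang, 2017) or $r_n=n$ | $kd\log n=o(n^2)$ |
| Regular with $r_n=n/(kd)$ | $kd=o(n^2)$ |

Table 1: The exact range of full consistency. By Theorem 2(b), the last row cannot be improved by any scalar mixture.

For $d=1$, the second row recovers Wang's theorem for the Pearson type VI priors. When $k$ is proportional to $n$, it extends that theorem from one response to $o(n/\log n)$ responses, and the third row extends it to $o(n)$ responses.

Theorem 3 also describes how the inconsistency region reappears. Let $r_n=n/k$, $kd\log n/n^2\to q\in(0,\infty)$, $\zeta\to\zeta_0$ and $D_n\to D\in(0,\infty)$. Then $\log\omega_n\sim\log n$ and $K_n\sim\zeta_0D^2\log n/(4q)$. The Bayes factor therefore tends to infinity or to zero according as $D$ is above or below
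$$2\sqrt{(\beta+1)q/\zeta_0}.$$
For an effect of rank one with $\delta_n\to\delta$, we have $D=\delta/(1+\delta)$. The region contains every such effect once $4(\beta+1)q\ge\zeta_0$.

### 4.3 On consistency of the proposed prior

Put
$$\rho^*=\sqrt{\frac{kd}{(N-k)(N-d)}}.$$
This is the threshold of Bao et al. (2019). It tends to zero under Scenario A, and it is less than one exactly when $k+d<N$.

**Theorem 4.** *Assume (2), and let $\pi_n$ be regular with $\omega_n\to\infty$.*

*(a) $\mathrm{BF}^*$ is consistent under $M_1$, and under every sequence of alternatives under which $\mathrm{BF}$ is consistent.*

*(b) Suppose that $\log\omega_n=o(s)$ and $\liminf\rho_1/\rho^*>1$. Then, whatever the rank of $B$, there is $c>0$ such that $\Pr(\mathrm{BF}^*\ge e^{cs})\to1$.*

*(c) If $r_n=n/k$, then $\mathrm{BF}^*$ is consistent whenever $\liminf(\rho_1-\rho^*)>0$, with no further condition on $k$ and $d$.*

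*Proof.* See Appendix E. □

As an illustration, take a one-way layout with ten observations per level and $d=n/10$ responses, so that $\rho^*\to1/9$. Every scalar mixture that is consistent under $M_1$ selects $M_1$ whenever $\delta_n$ is bounded. The proposed Bayes factor is consistent under $M_1$, and also under $M_\gamma$ as soon as $\liminf\lambda_1/n>1/8$.

**Remark 2.** The threshold in Theorem 4 is sharp in the following sense. Suppose that $d/k\to\gamma_1\in(0,1)$ and $d/(N-k)\to\gamma_2\in(0,1)$. Let $B$ have rank one with $\lambda_1=k\theta$ for a fixed $\theta$. Johnstone and Onatski (2020) proved that the laws of the $R_i^2$ under $M_1$ and under this alternative are mutually contiguous if
$$\theta<\frac{\gamma_2+\sqrt{\gamma_1+\gamma_2-\gamma_1\gamma_2}}{1-\gamma_2}.$$
This inequality is equivalent to $\lim\rho_1/\rho^*<1$. Hence no Bayes factor that is a function of the $R_i^2$ can be consistent both under $M_1$ and under such an alternative.

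## 5 Concluding remarks

We have found the exact range of dimensions in which mixtures of $g$-priors are fully consistent in normal MANOVA models satisfying (2). Under Scenario A, the scale $n/(kd)$ suffices. Under Scenario B no hyper-prior suffices, and the rank-one component recovers the effects above the threshold $\rho^*$.

We have not treated the equality case of Theorem 3, non-normal errors, or dimensions violating (2). Below the threshold, we have shown $\mathrm{BF}^*$ to be inconsistent only in the setting of Remark 2.

## Supplementary Material

Below, $c$ and $C$ are positive constants that do not depend on $n$, and $n$ is large. We write $a\asymp b$ if $c\le a/b\le C$, and "w.h.p." means with probability tending to one. To prove a limit, it suffices to prove it along some subsequence of each subsequence. We use this to separate cases.

### Appendix A: Proof of Theorem 1

Only the component (7) needs attention. Fix $g$ and put $\tilde\vartheta=\tilde g/(1+\tilde g)$. Let $O$ be a Haar orthogonal matrix with first column $v$, and put $A=\Sigma^{-1/2}O$. The prior measure of $A$ is proportional to $|\det A|^{-d}dA$, which is invariant under left multiplication.

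Integrate out $\alpha$ and $z$. The columns of $WA$ are then independent. The first is $N(0,I+\tilde gP)$ and the others are standard normal. If $a_1$ is the first column of $A$, the marginal likelihood is proportional to
$$(1+\tilde g)^{-k/2}\int|\det A|^{N-d}\exp\Big\{-\tfrac12\|WA\|_F^2+\tfrac12\tilde\vartheta\,a_1'W'PWa_1\Big\}\,dA.$$
Model $M_1$ corresponds to $\tilde g=0$. By left invariance, we may assume in the ratio that $W'W=I$ and $W'PW=\operatorname{diag}(R_i^2)$.

Under the density proportional to $|\det A|^{N-d}e^{-\|A\|_F^2/2}$, the column $a_1$ has density proportional to $\|a_1\|^{N-d}e^{-\|a_1\|^2/2}$. Its direction is uniform, and its squared length is an independent $\chi^2_N$ variable. The $\chi^2$ moment generating function gives (8).

Under (7), $\mathcal V$ is spanned by the independent columns just described. The direction $x$ of the first has density $(1+\tilde g)^{-k/2}(1-\tilde\vartheta x'Px)^{-N/2}$ with respect to the uniform law. Under $M_1$, $x$ given $\mathcal V$ is uniform on the unit sphere of $\mathcal V$. Averaging over this sphere and over $g$ shows that $\mathrm{BF}^{\mathrm R}$ is the likelihood ratio of $\mathcal V$. Being a function of the $R_i^2$, it is also their likelihood ratio. □

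### Appendix B: Auxiliary results

The first lemma is not new. It is a form of a conjecture of Perlman and Olkin (1980), recently proved in arXiv:2612.44485. We include a short argument for the version that we use.

**Lemma 1.** *The vector $(R_1^2,\dots,R_d^2)$ is stochastically nondecreasing in $(\lambda_1,\dots,\lambda_s)$ for the coordinatewise order. Hence so are $\mathrm{BF}$ and $\mathrm{BF}^{\mathrm R}$.*

*Proof.* Start a $k\times d$ Brownian matrix from a matrix with distinct positive squared singular values $\lambda_1,\dots,\lambda_s$. Its ordered squared singular values never collide, and they form the unique strong solution of
$$dx_i=2\sqrt{x_i}\,db_i+F_i(x)\,dt,\qquad F_i(x)=\max(k,d)+\sum_{j\ne i}\frac{x_i+x_j}{x_i-x_j}$$
(Bru, 1989; Graczyk and Małecki, 2013).

Drive two solutions with $x(0)\le\tilde x(0)$ by the same Brownian motions $b_i$. Stop them when a coordinate exceeds $A$ or a gap falls below $1/A$. On the convex set so defined, $F$ has bounded derivatives and $\partial_jF_i\ge0$ for $j\ne i$. Hence $F_i(x)-F_i(\tilde x)\le C_A\sum_j(x_j-\tilde x_j)^+$ whenever $x_i>\tilde x_i$, where $C_A$ may depend on $k$ and $d$.

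Since $(\sqrt x-\sqrt{\tilde x})^2\le|x-\tilde x|$, the process $x_i-\tilde x_i$ has no local time at zero (Revuz and Yor, 1999, Lemma IX.3.3). Tanaka's formula and Gronwall's inequality give $E\sum_i(x_i-\tilde x_i)^+=0$ up to the stopping time. Letting $A\to\infty$ gives $x(1)\le\tilde x(1)$. General starting points follow by weak convergence.

Thus the ordered eigenvalues of $H=W'PW$ in (3) increase stochastically. The matrix $G=W'P^\perp W$ is independent of $H$, and its law is orthogonally invariant. We may therefore replace $H$ by the diagonal matrix of its ordered eigenvalues. The min–max formula for $v'Hv/(v'Hv+v'Gv)$ completes the proof. □

Let $\tau=\log(1+g)$, so that $\vartheta=1-e^{-\tau}$ and $\psi=\tau-\vartheta\ge\vartheta^2/2$. The identity $\psi(g)=g^2\int_0^1x(1+gx)^{-2}dx$ shows that $\psi(g)/g^2$ is decreasing and at most $1/2$. Let $L(\tau)$ be the logarithm of the integrand in (5), and define
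$$V=\sum_iR_i^2=\operatorname{tr}(PQ),\qquad S=\frac{NV-kd}2,\qquad J=\frac N2\sum_iR_i^2(1-R_i^2)=\frac N2\|P^\perp QP\|_F^2.$$

**Lemma 2.** *For all $\tau\ge0$,*
$$L(0)=0,\qquad L'(0)=S,\qquad Je^{-\tau}\le-L''(\tau)\le Je^{\tau},\tag{9}$$
$$S\vartheta-\tfrac12kd\,\psi\le L(\tau)\le S\vartheta-(J-S)\psi,\tag{10}$$
$$L(\tau)\le(S+NV^2)\vartheta-\tfrac12kd\,\psi\qquad\text{if }V\le\tfrac12.\tag{11}$$

*Proof.* Differentiation gives $L'(0)=S$ and
$$-L''(\tau)=\frac N2\sum_i\frac{R_i^2(1-R_i^2)e^{-\tau}}{(1-\vartheta R_i^2)^2}.$$
Since $e^{-\tau}\le1-\vartheta R_i^2\le1$, we obtain (9). Integrating twice gives $L\le S\tau-J\psi$, which is the upper bound in (10). The other two bounds follow from $-\log(1-x)\ge x$ and, for $0\le x\le1/2$, from $-\log(1-x)\le x+x^2$. □

**Lemma 3.** *If $D_n=o(n)$, then*
$$2S=(1+o(1))\,\zeta ND_n+O_p\big(\sqrt{kd+ND_n}\big),\tag{12}$$
$$\big|\sqrt{2J}-\sqrt{\zeta kd}\,\big|\le C\sqrt{ND_n}+O_p(1),\tag{13}$$
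*where $C$ depends only on the bound in (2).*

*Proof. Step 1: comparison with the null model.* Let $Q_0$ be the projection on the column space of $Z$. The smallest singular value of $Z$ is at least $\sqrt N-\sqrt d-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). So it is at least $c\sqrt N$ outside an event of probability $e^{-cN}$.

Let $Z_1$ consist of the columns $z_j$ with $\lambda_j\le N$, and let $\Theta_1$ consist of the corresponding means in (3). Then $(I-Q)Z_1=-(I-Q)\Theta_1$ and $\|\Theta_1\|_F^2\le2ND_n$. At most $2D_n$ columns are omitted. Outside the exceptional event, it follows that
$$\|Q-Q_0\|_F^2=2\|(I-Q)Q_0\|_F^2\le2\Big(2D_n+\frac{2ND_n}{c^2N}\Big)=CD_n.\tag{14}$$
In particular, $E\|Q-Q_0\|_F^2=o(N)$.

*Step 2: proof of (13).* Let $J_0$ be $J$ computed from $Q_0$. By (14), $|\sqrt{2J}-\sqrt{2J_0}|\le C\sqrt{ND_n}$ w.h.p. An off-diagonal entry of the uniformly distributed projection $Q_0$ has second moment $d(N-d)/\{N(N-1)(N+2)\}$. Hence $E(2J_0)=\zeta kd\{1+O(1/N)\}$.

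A function on $SO(N)$ that is $1$-Lipschitz for the Frobenius norm has variance $O(1/N)$ under Haar measure (Meckes, 2019, Chapter 5). As a function of the rotation generating $Q_0$, the variable $\sqrt{2J_0}$ is $2\sqrt N$-Lipschitz. Its variance is therefore bounded, and $\sqrt{2J_0}=\sqrt{\zeta kd}+O_p(1)$.

*Step 3: the mean of $V$.* Under $M_1$, $EV=kd/N$. Introduce the nonzero means in (3) one column at a time. At step $j$, let $\Pi$ be the projection on the orthogonal complement of the other $d-1$ columns. Its rank is $N'=N-d+1$. With $x=\Pi w_j$,
$$V=\operatorname{tr}\{P(I-\Pi)\}+x'Px/\|x\|^2.\tag{15}$$

Given the other columns, $x$ is normal with identity covariance on the range of $\Pi$. Its mean has direction $e=\Pi u_j/\|\Pi u_j\|$ and squared length $\mu=\lambda_j\|\Pi u_j\|^2$. Let $\nu$ be a Poisson variable with mean $\mu/2$. Rotational symmetry about $e$ and the Poisson representation of the noncentral $\chi^2$ law give
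$$E\frac{xx'}{\|x\|^2}=(1-a)\frac{\Pi}{N'}+a\,ee',\qquad a=E\frac{2\nu}{N'+2\nu}=E\frac{\mu}{N'+2+2\nu}.$$
By Jensen's inequality, $\mu/(N'+2+\mu)\le a\le\mu/(N'+\mu)$. Step $j$ increases $EV$ by
$$E\Big[a\Big\{\frac{\operatorname{tr}(P^\perp\Pi)}{N'}-\|P^\perp e\|^2\Big\}\Big].\tag{16}$$

Let $\Pi_0$ be $\Pi$ computed from the noise alone. Step 1, applied to $d-1$ columns, gives $E\|\Pi-\Pi_0\|_F^2=o(N)$ uniformly in $j$. The law of $(\Pi,\Pi_0)$ is invariant under orthogonal maps that fix the $u_i$ with $i\ne j$. These maps act transitively on the unit sphere of a subspace of dimension $N-s+1$ containing $u_j$. Therefore
$$E\|(\Pi-\Pi_0)u_j\|^2\le\frac{E\|\Pi-\Pi_0\|_F^2}{N-s+1}=o(1).$$
Also $\operatorname{tr}\{P^\perp(\Pi-\Pi_0)\}=o_p(N)$, by the Cauchy–Schwarz inequality.

For any unit vector $u$, we have $\Pi_0u=Tu+\sqrt{T(1-T)}\,u^\perp$. Here $T$ is $\mathrm{Beta}(N'/2,(d-1)/2)$, with $T=1$ if $d=1$, and $u^\perp$ is uniform among the unit vectors orthogonal to $u$. Since $E|T-(1-\kappa_2)|\to0$, we obtain, uniformly in $j$,
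$$\|\Pi u_j\|^2=1-\kappa_2+o_p(1),\qquad\|P^\perp e\|^2=(1-\kappa_1)\kappa_2+o_p(1),\qquad\frac{\operatorname{tr}(P^\perp\Pi)}{N'}=1-\kappa_1+o_p(1).$$
So the expression in braces in (16) is $\zeta+o_p(1)$, and it is at most one in absolute value. Moreover, $a/\rho_j=1+o_p(1)$ and $a/\rho_j\le N/N'$. Thus (16) equals $(1+o(1))\zeta\rho_j$ uniformly in $j$, and $E(2S)=(1+o(1))\zeta ND_n$.

*Step 4: the variance of $V$.* We use the Efron–Stein and Gaussian Poincaré inequalities (Boucheron et al., 2013, Chapter 3). Consider (15) with all means present. The gradient of $x'Px/\|x\|^2$ has norm at most $2\|Px\|/\|x\|^2$. Conditionally on the other columns, $E\|Px\|^4\le3(k+\mu)^2$ and
$$E\|x\|^{-8}=E\prod_{i=1}^4(N'+2\nu-2i)^{-1}\le\min\{(N'-8)^{-4},\mu^{-4}\}.$$
By the Poincaré and Cauchy–Schwarz inequalities, the conditional variance of $V$ is at most
$$C\frac{k+\mu}{(N'+\mu)^2}\le C\Big(\frac k{N^2}+\frac{\rho_j}N\Big).$$
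Summing over the $d$ columns gives $\operatorname{Var}(2S)\le C(kd+ND_n)$. This proves (12). □

### Appendix C: Proof of Theorem 2

*Parts (a) and (c).* Suppose that $nD_n=O(\sqrt{kd})$, which includes $M_1$. By (12), $S=O_p(\sqrt{kd})$.

If $kd\to\infty$, then $J-S=\frac12\zeta kd(1+o_p(1))$ by (13), and we use (10). If $kd$ is bounded, then $V=O_p(1/N)$, and we use (11). In both cases there is a nonnegative $T=O_p(1)$ such that, w.h.p.,
$$L\le2Tx-cx^2\quad\text{for all }g,\qquad\text{where }x=\sqrt{kd\,\psi(g)}.$$
If $g>A/\sqrt{kd}$, then $x^2\ge kd\,\psi(A/\sqrt{kd})\ge\psi(A)$. Hence, w.h.p.,
$$\mathrm{BF}\le e^{T^2/c}\,\pi_n\{g\le A/\sqrt{kd}\}+\sup_{x\ge\sqrt{\psi(A)}}e^{2Tx-cx^2}.$$
Under (C1), letting $n\to\infty$ and then $A\to\infty$ gives $\operatorname{plim}\mathrm{BF}=0$.

Conversely, (10) gives
$$\mathrm{BF}\ge\exp\{-A|S|/\sqrt{kd}-A^2/4\}\;\pi_n\{g\le A/\sqrt{kd}\}.$$
So consistency under $M_1$ implies (C1). The last sentence of (c) follows from (4).

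*Part (b), sufficiency.* The exponent in (C2) is at most $\eta^2n^2/(2kd)$, so (C2) implies $kd=o(n^2)$. Suppose that $\liminf\delta_n>0$. By (4) and Lemma 1, we may decrease the $\lambda_j$ until $D_n$ is a positive constant. Then (12) gives $S\ge\eta n$ w.h.p. for some $\eta>0$. By (10), $\mathrm{BF}\ge\Phi_n(\eta)$ w.h.p., and $\Phi_n(\eta)\to\infty$.

*Part (b), necessity.* Suppose that $\mathrm{BF}$ is fully consistent. Part (a) gives (C1), and part (c), applied to subsequences, gives $kd=o(n^2)$. Suppose that $\Phi_n(\eta)$ is bounded along a subsequence for some $\eta>0$. We may assume that either $kd/n$ is bounded away from zero or $kd/n\to0$.

Take an alternative of rank one with $D_n=\epsilon\le1/4$. By (12), $S\le\epsilon n$ w.h.p. In the first case, (13) gives $J-S\ge\zeta kd/4$ w.h.p. for all sufficiently small $\epsilon$. In the second case, (12) gives $V\le2\epsilon$ w.h.p. Using (10) or (11) respectively, we find that, w.h.p.,
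$$L\le2\epsilon n\vartheta-c\,kd\,\psi\quad\text{for all }g,$$
where $c\in(0,1)$ does not depend on $\epsilon$. Choose $\epsilon\le c\eta/2$. Jensen's inequality then gives $\mathrm{BF}\le\Phi_n(\eta)^c$ w.h.p., which contradicts full consistency. □

### Appendix D: Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Put $\ell=\log\omega_n$. Then $\ell\to\infty$ and $\ell=O(\log n)$. Note that
$$K_n\asymp\min\{ND_n,\ (ND_n)^2/(kd)\}.\tag{17}$$
The quantity $K_n$ is continuous and increasing in the $\lambda_j$. As $\lambda_1,\dots,\lambda_s\to\infty$, it approaches a value of order $Ns$, which is much larger than $\ell$. By Lemma 1, it therefore suffices to treat the case $K_n=a\,b_n\ell$ for a positive constant $a\ne1$. Then $D_n=O(\sqrt\ell)$, so Lemma 3 applies. Passing to a subsequence, we may assume that $b_n=b$ is constant. We show that
$$\mathrm{BF}=\exp\{K_n-b\ell+o_p(\ell)\}+o_p(1),\tag{18}$$
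which proves both assertions.

*Case 1: $kd/\ell\to\infty$.* Here $b=\beta+1$, $g_n\to0$ and $K_n\sim\zeta kd\,g_n^2/4$. Lemma 3 gives
$$S=\tfrac12\zeta kd\,g_n(1+o_p(1)),\qquad J=\tfrac12\zeta kd(1+o_p(1)).$$
By (9),
$$L(xg_n)=K_n\{2x-x^2+o_p(1)\}\quad\text{uniformly for }0\le x\le3.$$
By concavity, w.h.p. $L(\tau)\le L(3g_n)\le-2K_n$ for all $\tau\ge3g_n$. This range contributes $o_p(1)$ to $\mathrm{BF}$.

Next, $g_n/r_n\asymp\sqrt\ell/\omega_n\to0$. By (6), the set $\{x_1g_n\le\tau\le x_2g_n\}$ has prior probability $e^{-(\beta+1+o(1))\ell}$ for any fixed $0\le x_1<x_2$. Use $[x_1,x_2]=[0,3]$ for the upper bound, and arbitrarily short intervals around $1$ for the lower bound. This gives (18).

*Case 2: $kd=O(\ell)$.* Here $\zeta\to1$, $c\le g_n\le C\ell$, $kd\,g_n\asymp\ell$ and $\log r_n\sim\ell$. By (12), $2S=kd\,g_n+o_p(\ell)$ and $NV^2=o_p(1)$. The bounds (10) and (11) show that $L=L_0(g)+o_p(\ell)$ uniformly in $g$, where
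$$L_0(g)=\frac{kd}2\{(1+g_n)\vartheta-\tau\},\qquad L_0'(g)=\frac{kd\,(g_n-g)}{2(1+g)^2}.$$
The maximum of $L_0$ is $L_0(g_n)=K_n/\zeta=K_n+o(\ell)$.

For the lower bound, the interval $[g_n,g_n+1/\ell]$ has prior probability $e^{-(\beta+1+o(1))\ell}$, and $L_0=K_n+o(\ell)$ on it. This suffices if $b=\beta+1$. Otherwise $b=kd/2$, and $kd$ is bounded. The interval $[r_n/2,r_n]$ then has a fixed positive prior probability, and $L_0=K_n-b\ell+o(\ell)$ on it.

For the upper bound, we claim that $L_0(g)\le K_n+o(\ell)-b\tau$ uniformly in $g$. This is clear for $\tau\le2\log\ell$. Beyond that point, the first term of $L_0$ increases by at most $kd(1+g_n)/\ell^2=o(1)$, and the second decreases in $\tau$ at rate $kd/2\ge b$. This proves the claim. Finally, for every $0<b'<b$, condition (6) gives
$$\int e^{-b\tau}\,\pi_n(dg)\le r_n^{-b'}E\xi^{-b'}=O(r_n^{-b'}).$$
Letting $b'\uparrow b$ completes the proof of (18). □

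*Proof of Corollary 1.* For a regular hyper-prior, (C1) is equivalent to $\omega_n\to\infty$. Assume this. If $kd\,\ell=o(n^2)$ and $\liminf\delta_n>0$, then $K_n/\ell\to\infty$ by (4) and (17), and Theorem 3 gives consistency. If $kd\,\ell\ge cn^2$ along a subsequence, then $K_n\le D_n^2\ell/(4c)$ there. Theorem 3 then gives inconsistency when $D_n$ is a small constant.

For $r_n=n/k$ and $r_n=n$ we have $\sqrt n\le\omega_n\le n^2$. For $r_n=n/(kd)$ we have $\omega_n^2=n^2/(kd)$. This proves the last two rows of Table 1.

The Zellner–Siow prior satisfies (C1). Suppose that $kd=o(n)$, and take $A>\max(1,2/\eta)$. The interval $[A,2A]$ has prior probability at least $e^{-n/A}$, and on it the exponent in (C2) is at least $\eta n/2-o(n)$. So (C2) holds.

Suppose instead that $kd\ge cn$ along a subsequence, and take $\eta\le\min(c/4,1/2)$. The exponent in (C2) is then nonpositive for $g\ge1$. Hence $\Phi_n(\eta)\le1+e^{\eta n}\Pr(\chi_1^2\ge n)\le2$, and (C2) fails. □

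### Appendix E: Proof of Theorem 4

Put
$$m=\kappa_1(1-\kappa_2)+\kappa_2(1-\kappa_1),\qquad h=\sqrt{\kappa_1\kappa_2\zeta}\asymp\sqrt{kd}/N.$$
When $k$ and $d$ are proportional to $n$, the behavior described in the next lemma is known; see Bao et al. (2019), Johnstone and Onatski (2020) and their references. We need it for arbitrary relative growth of $k$ and $d$. The proof of (a) adapts the method of Davidson and Szarek (2001). The proof of (b) uses the bidiagonal reduction of Edelman and Sutton (2008), in the way that Bloemendal and Virág (2013) treat spiked Wishart matrices.

**Lemma 4.** *Suppose that $s\to\infty$ and $k+d<N$.*

*(a) For each $\epsilon>0$ there is $c>0$ such that $\Pr\{R_1^2>m+(2+\epsilon)h\}\le e^{-cs}$ under $M_1$.*

*(b) If $B$ has rank one and $t=\rho_1/\rho^*$ stays in a compact subset of $(1,\infty)$, then $R_1^2\ge m+\{t+t^{-1}-o_p(1)\}h$.*

*Proof.* (a) Write $\kappa_i=\sin^2\phi_i$ with $0<\phi_i<\pi/2$. Then $\phi_1+\phi_2<\pi/2$ and $m+2h=\sin^2(\phi_1+\phi_2)$. We may assume that $m+(2+\epsilon)h=\sin^2\theta$ with $\phi_1+\phi_2<\theta<\pi/2$, since otherwise the event is empty.

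We have $\epsilon h\le2(\theta-\phi_1-\phi_2)\sin\theta$ and $\sin^2\theta\le C\max(\kappa_1,\kappa_2)$. Thus $\theta-\phi_1-\phi_2\ge c\sqrt{s/N}$. Since $\phi_2$ is bounded away from $\pi/2$, concavity of the sine gives
$$\sin(\theta-\phi_1)-\sin\phi_2\ge c\sqrt{s/N}.\tag{19}$$

Let $v$, $x_1$ and $x_2$ range over the unit spheres of $\mathbb R^d$, $\mathcal U$ and $\mathcal U^\perp$, and put $x=x_2\sin\theta-x_1\cos\theta$. If $R_1^2>\sin^2\theta$, then
$$F(Z):=\min_{v,x_1}\max_{x_2}x'Zv=\min_v\{\sin\theta\,\|P^\perp Zv\|-\cos\theta\,\|PZv\|\}<0.$$

Compare $x'Zv$ with $G_1'x+G_2'v$, where $G_1$ and $G_2$ are independent standard normal vectors. Between $(x,v)$ and $(\tilde x,\tilde v)$, the mean squared increment of the second process exceeds that of the first by $2(1-x'\tilde x)(1-v'\tilde v)$. This is nonnegative, and it vanishes when the minimizing indices agree. Under these conditions, the inequality of Gordon (1985) states that the expected min–max of the first process is at least that of the second. Hence
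$$EF\ge\sin\theta\,E\chi_{N-k}-\cos\theta\,E\chi_k-E\chi_d\ge\sqrt N\{\sin(\theta-\phi_1)-\sin\phi_2\}-1.$$
By (19), $EF\ge c\sqrt s$. Since $F$ is $1$-Lipschitz, Gaussian concentration proves (a).

(b) Put $e_1=u_1$. The law of $\mathcal V$ is invariant under orthogonal maps fixing $e_1$. We may therefore take the orthogonal complement of $e_1$ in $\mathcal U$ to be uniformly distributed in $e_1^\perp$ and independent of $\mathcal V$.

Set $x_0=e_1$ and remove this direction from $\mathcal U$. For $i=1,2,\dots$, project $e_i$ on what remains of $\mathcal V$ if $i$ is odd, and on what remains of $\mathcal U$ if $i$ is even. Write the normalized projection as
$$x_i=p_ie_i+q_ie_{i+1},\qquad p_i,q_i\ge0,\quad p_i^2+q_i^2=1,$$
where $e_{i+1}$ is a unit vector orthogonal to $e_1,\dots,e_i$. Then remove the direction $x_i$ from the subspace just used. What remains of it is orthogonal to $e_1,\dots,e_{i+1}$, and by invariance it is conditionally uniform in their orthogonal complement.

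For fixed $i\ge2$, it follows that $p_i^2$ is the squared length of the projection of a unit vector on a uniform subspace of $\mathbb R^{N-i+1}$. The subspace has dimension $k-i/2$ for even $i$, and $d-(i-1)/2$ for odd $i$. Thus
$$p_i^2=\kappa_1+O_p(\sqrt k/N)\ \ (i\text{ even}),\qquad p_i^2=\kappa_2+O_p(\sqrt d/N)\ \ (i\ge3\text{ odd}).$$
By the distribution of Hotelling's statistic, $p_1^2/q_1^2$ is a ratio of independent variables $\chi^2_d(\lambda_1)/\chi^2_{N-d}$. Hence
$$q_1^2=(1-\kappa_2)(1-\rho_1)+O_p\big(\sqrt d/N+\sqrt{\rho_1/N}\big).$$
All these errors are $o_p(h)$, because $s\to\infty$ and $\rho_1\asymp h$.

Fix an integer $l\ge2$. The vectors $x_1,x_3,\dots,x_{2l-1}$ are orthonormal in $\mathcal V$. In this basis the form $x'Px$ has a tridiagonal matrix $\Gamma$ with
$$\Gamma_{jj}=q_{2j-2}^2p_{2j-1}^2+q_{2j-1}^2p_{2j}^2,\qquad\Gamma_{j,j+1}=q_{2j-1}p_{2j}q_{2j}p_{2j+1},$$
where $q_0=1$. Up to $o_p(1)$, the matrix $(\Gamma-mI)/h$ therefore has diagonal $(t+\rho^*,0,\dots,0)$ and off-diagonal $(\sqrt{1-\rho_1},1,\dots,1)$.

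Consider the vector
$$\big(1,\ \sqrt{1-\rho_1}\,t^{-1},\ \dots,\ \sqrt{1-\rho_1}\,t^{-(l-1)}\big).$$
Since $\rho_1=t\rho^*$, it satisfies the eigenvalue equation of the latter matrix, with eigenvalue $t+t^{-1}$, in every row but the last. Its Rayleigh quotient is at least $t+t^{-1}-t^{1-2l}$. As $R_1^2$ is at least the largest eigenvalue of $\Gamma$ and $l$ is arbitrary, (b) follows. □

*Proof of Theorem 4.* (a) Under $M_1$, $\operatorname{plim}\mathrm{BF}=0$ by Theorem 2, and $E\,\mathrm{BF}^{\mathrm R}=1$ by Theorem 1. Since $\omega_n\to\infty$, (8) gives $\operatorname{plim}\mathrm{BF}^*=0$. The second assertion follows from $\mathrm{BF}^*\ge\mathrm{BF}/2$.

(b) The assumptions imply that $s\to\infty$ and $\limsup\rho^*<1$, so Lemma 4 applies. Choose $1<t_1<t_2<\liminf\rho_1/\rho^*$, and let
$$\mathcal I=\{\lambda:\ t_1\rho^*\le\lambda/(N+\lambda)\le t_2\rho^*\}.$$
This interval lies below $\lambda_1$. Since $\limsup t_2\rho^*<1$, its endpoints are of order $\sqrt{kd}$. Their ratio is at least $t_2/t_1$.

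Under (7), the only nonzero eigenvalue of $\Sigma^{-1}B'B$ is
$$\lambda=\tilde g\|z\|^2=\omega_n\sqrt{kd}\;\xi\,\|z\|^2/k.$$
Let $\Lambda$ denote its prior law. Since $\|z\|^2/k\to1$ in probability, (6) gives $\Lambda(\mathcal I)\ge c\,\omega_n^{-\beta-1}$.

We now use a testing argument in the manner of Schwartz (1965). Let $\mathbb P_\lambda$ be the law of the $R_i^2$ under a rank-one effect with eigenvalue $\lambda$. Choose $\epsilon>0$ with $2+\epsilon<t_1+t_1^{-1}$, and let $\mathcal A=\{R_1^2>m+(2+\epsilon)h\}$. By Lemma 4, there is $c_0>0$ such that
$$\mathbb P_0(\mathcal A)\le e^{-2c_0s},\qquad\sup_{\lambda\in\mathcal I}\mathbb P_\lambda(\mathcal A^c)\to0.$$
Let $\mathcal E=\{\mathrm{BF}^{\mathrm R}\le e^{c_0s}\}$. By Theorem 1,
$$\int\mathbb P_\lambda(\mathcal E\cap\mathcal A)\,\Lambda(d\lambda)=\int_{\mathcal E\cap\mathcal A}\mathrm{BF}^{\mathrm R}\,d\mathbb P_0\le e^{-c_0s}.$$
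By Lemma 1, the probability of $\mathcal E$ under the true alternative is at most $\mathbb P_\lambda(\mathcal E)$ for every $\lambda\in\mathcal I$. Averaging over $\mathcal I$ gives
$$\Pr(\mathcal E)\le C\omega_n^{\beta+1}e^{-c_0s}+\sup_{\lambda\in\mathcal I}\mathbb P_\lambda(\mathcal A^c)\to0.$$
Hence $\mathrm{BF}^*\ge e^{c_0s}/(1+\omega_n)\ge e^{c_0s/2}$ w.h.p.

(c) Along a subsequence with $s\ge\sqrt n$, part (b) applies. Along a subsequence with $s<\sqrt n$, we have $kd\le n^{3/2}$ and $\liminf\delta_n>0$, so Corollary 1 and part (a) apply. □
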